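# Correlated Equilibrium from Realized Payoffs with Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a player with $m$ actions who observes only his own actions and realized payoffs, which lie in $[0,1]$. The standard procedures that lead such players to correlated equilibrium keep a table with an entry for every pair of actions. We show that the table is unnecessary. For $0<\varepsilon\le 1/2$ we construct a procedure, with randomized updating, that keeps $O(m\log^8(m/\varepsilon))$ bits and whose swap regret is almost surely eventually at most $\varepsilon$, even against opponents who see its memory. If all players of a finite game use it, the empirical distribution of play is eventually a correlated $\varepsilon$-equilibrium. Against opponents who see the memory, and for small $\varepsilon$, order $m\log(1/\varepsilon)$ bits are needed even to keep the Hannan regret below $\varepsilon$. The number of periods our procedure requires is quasi-polynomial in $m/\varepsilon$.

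## 1 Introduction

In the classical models of reinforcement, a player remembers one number for each of his actions (see Erev and Roth [1998]). This much memory is enough for Hannan consistency, that is, for doing as well as every constant action. Correlated equilibrium asks for more: each action must do as well as every alternative over the periods in which it was used. With $m$ actions there are $m(m-1)$ such comparisons.

Hart and Mas-Colell [2001], henceforth [HM], showed that the comparisons can be estimated from realized payoffs, so that players who do not know the game can reach its correlated equilibria. Their player has the information of a reinforcement learner. He does not have the memory of one, since he keeps a separate account for each comparison. It is natural to suspect that this is unavoidable for a player who wants a guarantee against arbitrary opponents, because they could exploit any account that he drops.

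We show that it is avoidable. For payoffs in $[0,1]$, a player who updates his memory at random can hold his total conditional regret below $\varepsilon$ with $O(\log^8(m/\varepsilon))$ bits per action. He needs only his realized payoffs, and his opponents may see everything he remembers. Against such opponents, and for small $\varepsilon$, order $\log(1/\varepsilon)$ bits per action are necessary even for the Hannan regret. For $\varepsilon=m^{-c}$ with fixed $c\ge1$, the memory required is therefore $m$ up to logarithmic factors. The best earlier bounds that we know for this range are quadratic in $m$.

The saving costs time. Our guarantee applies after $\exp(O(\log^8(m/\varepsilon)))$ periods, whereas procedures that keep the table need only polynomially many.

Section 2 gives the model and the theorems. Section 3 discusses them and characterizes exactly what a fully informed player can guarantee with a given number of states. Section 4 contains the proofs.

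## 2 Model and results

A player has the action set $S=\{1,\dots,m\}$, with $m\ge2$. A *payoff-based rule* consists of a finite set $Z$ of states, a mixed action $p(z)\in\Delta(S)$ for each state, and a transition law. Its *memory* is $\log_2|Z|$ bits. Period $t=1,2,\dots$ proceeds as follows.

1. The *environment* chooses $v_t\in[0,1]^m$. It may use the whole past, including the current state $z_t$.
2. The player draws $s_t$ from $p(z_t)$, independently of $v_t$ given the past, and receives $U_t=v_t(s_t)$.
3. The state $z_{t+1}$ is drawn from a distribution that depends only on $(z_t,s_t,U_t)$.

Unless we say otherwise, a rule does not depend on the date. In a *fully informed* rule, the transition may depend on all of $v_t$.

Let $\Phi$ be the set of maps $\varphi:S\to S$. The *swap regret* is

$$R_T:=\max_{\varphi\in\Phi}\frac1T\sum_{t\le T}\big(v_t(\varphi(s_t))-v_t(s_t)\big).$$

It bounds each of the conditional regrets in [HM]. Restricting the maximum to constant maps gives the *Hannan regret*.

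Our main result is:

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $0<\varepsilon\le1/2$, $\lambda:=\log_2(m/\varepsilon)$ and $T_0:=2^{C\lambda^8}$. There is a payoff-based rule with at most $Cm\lambda^8$ bits of memory such that, from every initial state and against every environment,*

$$\mathbf P[R_T>\varepsilon]\le e^{-T/T_0}\qquad\text{for all }T\ge T_0 .$$

*Each period can be carried out in time polynomial in $m/\varepsilon$ with $O(m\lambda^9)$ bits of working space, counting the toss of a coin of given bias as one operation.*

Thus no table is formed even temporarily.

Now take a finite $N$-player game with payoff functions $u^i$ valued in $[0,1]$, and let the players randomize independently. Player $i$ faces the environment $v_t=u^i(\cdot,s_t^{-i})$. A distribution $\psi$ on action profiles is a *correlated $\varepsilon$-equilibrium* if

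$$\sum_s\psi(s)\big(u^i(\varphi(s^i),s^{-i})-u^i(s)\big)\le\varepsilon$$

for every player $i$ and every map $\varphi$ of his action set to itself. The case $\varepsilon=0$ is the notion of Aumann [1974]. The empirical distribution $\psi_T$ of the first $T$ profiles is a correlated $\varepsilon$-equilibrium exactly when every player has $R_T\le\varepsilon$.

**Theorem 2.**

*(i) If every player uses the rule of Theorem 1 for his own number of actions, then almost surely $\psi_T$ is a correlated $\varepsilon$-equilibrium for all large $T$.*

*(ii) Let $0<\varepsilon(t)\le1/2$ decrease to $0$, as slowly as desired. There is a date-dependent payoff-based rule that keeps $O(m\log^8(m/\varepsilon(t)))$ bits at date $t$ and has $R_T\to0$ almost surely against every environment. If all players use such rules, $\psi_T$ converges almost surely to the set of correlated equilibria.*

The factor $m$ cannot be removed:

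**Theorem 3.** *Consider a rule with $n$ states, which may be fully informed and may depend on the date. Suppose that, for some $T\ge1$ and some initial state, its expected Hannan regret at $T$ is at most $\varepsilon$ against every environment. Then*

$$\log_2n\ \ge\ (m-1)\log_2\frac1{8\varepsilon}-1 .$$

Theorem 3 uses the assumption that the environment sees the state. This is automatic for a rule with deterministic transitions, whose state can be recomputed from past play. The theorem does not cover rules that keep their updating coins secret.

## 3 Discussion

### (a) Reinforcement and memory

The rule of Theorem 1 shares two devices with [HM]: it trembles uniformly, and it divides each payoff by the probability of the action that earned it. After playing an action, the player selects one small revision of his memory and carries it out with probability proportional to the payoff received. A zero payoff changes nothing. We do not claim that every reward raises the probability of the rewarded action.

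The convergence theorems of [HM] assume that all players follow the procedure, whereas Theorem 1 protects each player separately. On the other hand, our rule is far less simple than theirs and its constants are very large. It shows how much a player must remember, and is not meant to describe actual behavior.

### (b) Related work

The procedures of Foster and Vohra [1999], Hart and Mas-Colell [2000], [HM], and Blum and Mansour [2007] keep order $m^2$ numbers. With rounding and restarts, the last of these achieves regret $\varepsilon$ with $O(m^2\log(m/\varepsilon))$ bits and a polynomial horizon.

The closest results are those of Dagan *et al.* [2024] and Peng and Rubinstein [2024]; see also Fishelson *et al.* [2025]. They combine about $1/\varepsilon$ Hannan-consistent learners running on different time scales. This takes order $m/\varepsilon$ numbers and a horizon exponential in $1/\varepsilon$. The memory is nearly linear for constant $\varepsilon$, but is at least quadratic once $\varepsilon\le1/m$. That range matters, since uniform play already keeps each single conditional regret at most $1/m$ in the limit. Theorem 1 replaces $1/\varepsilon$ by a power of $\log(m/\varepsilon)$, both in the memory and in the exponent of the horizon. It improves on the table whenever $\log(m/\varepsilon)=o(m^{1/7})$.

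For the Hannan regret, memory has been studied by Srinivas *et al.* [2022], Woodruff *et al.* [2023], and Peng and Rubinstein [2023]. The second paper has linear lower bounds for deterministic algorithms. The third shows that roughly $\sqrt m$ bits are necessary and sufficient for sublinear regret when the opponent sees past actions but not the coins. Lehrer and Solan [2009] study approachability by finite automata.

Several ingredients of our proof are borrowed.

- The link between regret and stationary distributions rests on Blackwell [1956] and the papers above; see also Hazan and Kale [2007].
- The use of rare random transitions to save memory goes back to Hellman and Cover [1970].
- The quadratic score is that of Brier [1950]. Successive scores with rapidly decreasing weights appear in Azar and Micali [2012].
- The reduction of stationary distributions to nearly balanced linear systems, and the approximation of those systems through expanders, follow Cohen *et al.* [2016, 2017].
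- Expander decompositions come from Kannan *et al.* [2004] and Spielman and Teng [2011]. Step 4 below is the usual proof of Cheeger's inequality (Sinclair and Jerrum [1989]).
- Adding a large symmetric term, so that a crude approximation suffices, is the "partial symmetrization" of Kyng *et al.* [2022].

What is new is the conversion of such a computation into a learning rule whose memory is only the record of the computation, and a version of the computation for which the conversion works.

### (c) Memory as the size of a menu

Let $P_\varphi$ be the stochastic matrix with entry $1$ at each $(j,\varphi(j))$. For $\pi\in\Delta(\Phi)$, put $P_\pi:=\sum_\varphi\pi(\varphi)P_\varphi$. An *$\varepsilon$-menu of size $n$* consists of vectors $h_1,\dots,h_n\in\mathbb R^\Phi$ and mixed actions $x_1,\dots,x_n$ such that, for every $\pi$,

$$\pi\cdot h_z=\max_{z'}\pi\cdot h_{z'}\quad\Longrightarrow\quad|x_zP_\pi-x_z|_1\le2\varepsilon .$$

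In words, someone with belief $\pi$ who picks his favorite among $n$ bets thereby reveals a nearly stationary distribution of $P_\pi$.

Say that a rule *guarantees* $\varepsilon$ if $\limsup_TR_T\le\varepsilon$ almost surely, from every initial state and against every environment.

**Theorem 4.** *If a fully informed rule with $n$ states guarantees $\varepsilon$, then there is an $\varepsilon$-menu of size $n$. Conversely, if there is an $\varepsilon$-menu of size $n$, then for every $\varepsilon'>\varepsilon$ some fully informed rule with $n$ states guarantees $\varepsilon'$.*

A regret table corresponds to a menu that reveals the whole matrix. The proof of Theorem 1 shows that one can reveal a stationary distribution while revealing little else.

### (d) Speed

We do not know whether nearly linear memory is compatible with a horizon polynomial in $m/\varepsilon$. We have not tried to optimize the exponent $8$.

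## 4 Proof

We first prove Theorem 1. Vectors are rows, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the sum of absolute values, and $\nu:=(1/m,\dots,1/m)$. Let $\mathcal P$ be the set of $m\times m$ stochastic matrices. For $P\in\mathcal P$, write $L:=I-P$.

Let $Q$ be the least power of $2$ with $Q\ge C_0m/\varepsilon$, and let $\ell:=\log_2Q$. The absolute constant $C_0$ is taken so large that $Q$ exceeds each of the finitely many constant multiples of $m$, and of powers of $\ell$, that occur below. Put

$$\xi:=Q^{-30},\qquad\sigma:=Q^{-100},\qquad\tau:=Q^{-200},$$

$$\chi:=\frac1{4\ell},\qquad\gamma:=\frac{\chi^2}{16},\qquad\kappa:=\frac4\gamma,\qquad\theta:=\frac\kappa{\kappa+\gamma}.$$

Let $K$ be the least integer with $\theta^{K-1}\le Q^{-26}$. Then $K=O(\ell^5)$.

**Registers and scores.** A state $z$ is a list of *registers* $z_1,\dots,z_r$. Register $q$ has a *score* $f_q(z,P)$, which depends only on $z_1,\dots,z_q$ and $P$, and is affine in $P\in\mathcal P$. The matrix $P$ is a variable and is never stored.

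Most registers are *equation registers*. The register for the equation $\zeta B=\rho(P)$ holds a vector $\zeta\in(\sigma\mathbb Z)^m\cap[-Q^{10},Q^{10}]^m$. The matrix $B$ and the affine map $\rho$ are determined by earlier registers, and the score is

$$2(\zeta B)\cdot\rho(P)-|\zeta B|^2=|\rho(P)|^2-|\zeta B-\rho(P)|^2 .$$

The registers are arranged in $2\ell$ consecutive *phases*, indexed by $\alpha=Q/2,Q/4,\dots,1/Q$. Each phase has an input $x\in[Q^{-2},2]^m$. The first input is $\nu$, and each later input is the output of the preceding phase. Within a phase, put

$$X:=\operatorname{diag}(x),\qquad F_{jk}:=x_jP_{jk},\qquad M:=X(4\alpha I+L).$$

For a set $E$ of pairs, $F(E)$ is the sum of $F_{jk}$ over $E$. For all vectors $a,c$,

$$aMc^\top=4\alpha\sum_jx_ja_jc_j+\sum_{j,k}F_{jk}\,a_j(c_j-c_k).\tag{1}$$

**Levels.** A phase begins with levels $h=1,\dots,4\ell$. Let $E_1$ be the set of ordered pairs of distinct actions. Given the symmetric set $E_h$, level $h$ has three registers, in the following order.

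1. An equation register for $\zeta=\hat d^h$, where
$$\hat d^h_j:=\sum_{k:(j,k)\in E_h}(F_{jk}+F_{kj}).$$
From its content define $d^h_j:=\max\{\zeta_j,0\}+\xi$ and $\operatorname{vol}_h(A):=\sum_{j\in A}d^h_j$.

2. A register holding a partition $\Pi_h$ of $S$. Let $E_{h+1}$ consist of the pairs in $E_h$ that $\Pi_h$ separates, and let $I_h:=E_h\setminus E_{h+1}$. The score is
$$-F(E_{h+1})+\chi\sum_{A\in\Pi_h}\operatorname{vol}_h(A)\log_2\frac{\operatorname{vol}_h(S)}{\operatorname{vol}_h(A)}.\tag{2}$$

3. An equation register for $\zeta=\hat g^h$, where
$$\hat g^h_j:=\sum_{k:(j,k)\in I_h}(F_{jk}-F_{kj}).$$
Its content is denoted $g^h$.

For a vector $a$, let $\bar a^h_j$ be its $d^h$-weighted mean over the cell of $\Pi_h$ that contains $j$. Define matrices $V$ and $W$ by

$$aVc^\top:=\alpha\sum_jx_ja_jc_j+\sum_{h,j}d^h_j(a_j-\bar a^h_j)(c_j-\bar c^h_j),$$

$$aWc^\top:=4\alpha\sum_jx_ja_jc_j+\sum_{h,j}\bar a^h_j\,g^h_j\,c_j .$$

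Both are determined by the registers, without reference to $P$. Write $\|a\|^2:=aVa^\top$.

**Blocks.** The phase continues with blocks $n=1,\dots,8\ell$. Put $y_0:=0$. Block $n$ has the right-hand side $b:=\alpha\nu+3\alpha y_{n-1}$ and consists of $K$ equation registers $\Delta_1,\dots,\Delta_K$, called *step registers*. With

$$\rho_i:=b-(\Delta_1+\dots+\Delta_i)M,$$

the equation for $\Delta_i$ is

$$\Delta_i(W+\kappa V)=\rho_{i-1}.$$

The block defines $y_n:=(\Delta_1+\dots+\Delta_K)X$. The output of the phase is $y_{8\ell}$, with each coordinate truncated to $[Q^{-2},2]$.

Let $x(z)\in\Delta(S)$ be the output of the last phase divided by the sum of its coordinates.

**Revisions.** A *revision* changes one register and leaves the contents of the others as they are. The list $\Omega(z)$ consists of the following revisions:

- adding $\pm\sigma$ to one coordinate of an equation register, if the result stays in range;
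- replacing a partition by $\{S\}$;
- splitting the cell of a partition that contains an action $j$ into $\{k:\Delta(k)\ge\Delta(j)\}$ and the rest of the cell, if the rest is nonempty, where $\Delta$ is the content of a step register of the same phase;
- the null revision, which changes nothing and is assigned to register $r$.

If $\omega\in\Omega(z)$ revises register $q(\omega)$, its *gain* $G_\omega(P)$ is the resulting change in $f_{q(\omega)}(\cdot,P)$. Gains are affine in $P$. We say that $z$ *fits* $P$ if $G_\omega(P)\le\tau$ for all $\omega\in\Omega(z)$.

The proof has nine steps. We state them all, explain their roles, and then prove them.

- **Step 1:** We have $r=O(\ell^7)$ and $|\Omega(z)|=O(m\ell^8)$, and a state takes $O(m\ell^8)$ bits. In every state and for every $P$, the matrices of all equations have entries of size at most $Q^{11}$, and $|f_q(z,P)|\le Q^{50}$.

In Steps 2–6, assume that $z$ fits $P$.

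- **Step 2:** If the equation $\zeta B=\rho(P)$ of a register has a solution of norm at most $Q^{10}$, then the content of the register satisfies $|\zeta B-\rho(P)|\le\xi$.

Call a vector $x$ *$\alpha$-good* if $xP\le(1+\alpha)x$ coordinatewise, $\min_jx_j\ge Q^{-2}$, and $\sum_jx_j\le2$. Consider a phase $\alpha$ whose input is $2\alpha$-good.

- **Step 3:** For all $a,c$,

  (i) $Q^{-3}|a|^2\le\|a\|^2\le Q^2|a|^2$;

  (ii) $|a(M-W)c^\top|\le2\|a\|\,\|c\|$.

- **Step 4:** For every $a$ we have $aMa^\top\ge0$. If $a$ is the content of a step register of the phase, then $aMa^\top\ge\gamma\|a\|^2$.

- **Step 5:** In a block with $|b|\le Q^2$, we have $|\rho_K|_1\le Q^{-4}$.

- **Step 6:** The output of the phase is $\alpha$-good. Consequently, every coordinate of $x(z)P-x(z)$ is at most $1/Q$.

From now on $z$ is arbitrary.

- **Step 7:** For every state $z$ and action $k$ there is a distribution $\pi^{z,k}$ on $\Omega(z)$ such that
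$$\frac1\tau\sum_\omega\pi^{z,k}(\omega)\,G_\omega(P)\ \ge\ \big(x(z)P-x(z)\big)_k-\frac2Q\qquad\text{for all }P\in\mathcal P.\tag{3}$$
It can be computed in time polynomial in $Q$ with $O(m\ell^9)$ bits.

**The rule.** Put $w_q:=Q^{260(r+1-q)}$. In state $z$, play

$$p(z):=(1-m/Q)\,x(z)+(m/Q)\,\nu .$$

After playing $k$ and receiving $U$, draw $\omega$ from $\pi^{z,k}$ and carry it out with probability

$$\frac{U}{\tau\,p_k(z)\,w_{q(\omega)}}.\tag{4}$$

Otherwise keep the state. The number (4) is at most $Q^{201}/Q^{260}<1$. Define

$$\Psi(z,P):=\sum_qw_qf_q(z,P).$$

- **Step 8:** For every $P\in\mathcal P$, conditionally on the past and on $v_t$,
$$\mathbf E\big[\Psi(z_{t+1},P)-\Psi(z_t,P)\big]\ \ge\ \big(p(z_t)P-p(z_t)\big)\cdot v_t-\frac\varepsilon2 .$$

- **Step 9:** There is $T_1=2^{O(\ell^8)}$ such that $\mathbf P[R_T>\varepsilon]\le e^{-T/T_1}$ for all $T\ge T_1$.

Here is the idea. A state is a purported record of a computation of a nearly stationary distribution of an unspecified matrix $P$. Steps 2–6 show that, for each $P$, either the answer is right or some register can improve its score. The record is short because the partitions give a model $W$ of $M$ that is accurate enough for an iterative solution. Step 7 uses the minimax theorem to choose revisions without knowing $P$.

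The weights $w_q$ make the effect of a revision on later scores negligible, and the probabilities (4) cancel those weights. As a result, the expected regret for $\varphi$ is covered, up to $\varepsilon/2$, by the expected growth of $\Psi(\cdot,P_\varphi)$. Since $\Psi$ is bounded, the average regret must be small.

• **Proof of Step 1:** There are $r=2\ell(12\ell+8\ell K)$ registers, each of $O(m\ell)$ bits. An equation register has at most $2m$ revisions. Each of the $8\ell^2$ partitions has at most $1+8\ell Km$.

In every state, the entries of $V$ are at most $Q+4\ell(Q^{10}+1)$ in size, and those of $W$ are at most $4Q+4\ell Q^{10}$. Hence the entries of $W+\kappa V$ are at most $Q^{11}$. A sum of step registers within a block has coordinates at most $KQ^{10}$, so all right-hand sides have coordinates at most $Q^{12}$. The scores of equation registers are therefore at most $m(2Q^{34}+Q^{44})\le Q^{50}$ in size. The score (2) is at most $2m+m(Q^{10}+1)$ in size. □

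• **Proof of Step 2:** Let $f$ be the score as a function of $\zeta\in\mathbb R^m$, and let $\zeta^*$ be the solution. Adding $\pm\sigma$ to coordinate $j$ changes $f$ by at least $\pm\sigma\,\partial_jf(\zeta)-\sigma^2Q^{23}$. Whenever that revision is allowed, fitting gives

$$\pm\partial_jf(\zeta)\le\tau/\sigma+\sigma Q^{23}\le2Q^{-77}.$$

If $\zeta_j\ne\zeta^*_j$, the revision toward $\zeta^*_j$ is allowed. By concavity,

$$|\zeta B-\rho(P)|^2=f(\zeta^*)-f(\zeta)\le\nabla f(\zeta)\cdot(\zeta^*-\zeta)\le4mQ^{10}Q^{-77}\le\xi^2 .\qquad\square$$

• **Proof of Step 3:** The entries of $F$ sum to at most $2$, so Step 2 applies to the equation registers of every level. It gives

$$\hat d^h_j\le d^h_j\le\hat d^h_j+2\xi\le3,\qquad|g^h_j-\hat g^h_j|\le\xi.\tag{5}$$

The lower bound in (i) follows from $\alpha x_j\ge Q^{-3}$. A variance is at most the corresponding second moment, so $\|a\|^2\le(Q+12\ell)|a|^2$. This gives the upper bound.

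The partition $\{S\}$ has score $0$, and the second term of (2) is at most $\chi\operatorname{vol}_h(S)\log_2m\le\operatorname{vol}_h(S)/4$. Since $z$ fits $P$,

$$F(E_{h+1})\le\tfrac14\operatorname{vol}_h(S)+\tau\le\tfrac12F(E_h)+m\xi .$$

Hence $F(E_{4\ell+1})\le2Q^{-4}+2m\xi\le3Q^{-4}$.

For $(j,k)\in I_h$ we have $\bar a^h_j=\bar a^h_k$, and so

$$\sum_{I_h}F_{jk}\,\bar a^h_j(c_j-c_k)=\sum_j\bar a^h_j\,\hat g^h_j\,c_j .$$

Therefore, by (1),

$$a(M-W)c^\top=\sum_h\sum_{I_h}F_{jk}(a_j-\bar a^h_j)(c_j-c_k)+\sum_{h,j}\bar a^h_j(\hat g^h_j-g^h_j)c_j+\sum_{E_{4\ell+1}}F_{jk}\,a_j(c_j-c_k).$$

On $I_h$ we have $(c_j-c_k)^2\le2(c_j-\bar c^h_j)^2+2(c_k-\bar c^h_k)^2$. By Cauchy–Schwarz and (5), the first term is at most $\sqrt2\,\|a\|\|c\|$ in size. The other two together are at most

$$(4\ell m\xi+6Q^{-4})|a||c|\le7Q^{-1}\|a\|\|c\|.$$

This proves (ii). □

• **Proof of Step 4:** Insert the identity $2a_j(a_j-a_k)=(a_j-a_k)^2+a_j^2-a_k^2$ into (1), and use $xP\le(1+2\alpha)x$. We obtain

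$$aMa^\top\ge3\alpha\sum_jx_ja_j^2+\frac12\sum_{j,k}F_{jk}(a_j-a_k)^2\ge0.\tag{6}$$

Now let $a$ be the content of a step register. Fix a level $h$ and a cell $A\in\Pi_h$. In what follows, sums over pairs run over $I_h\cap(A\times A)$.

Split $A$ by a threshold on $a$ into nonempty parts $A'$ and $A''$, with $\operatorname{vol}_h(A')\le\operatorname{vol}_h(A'')$. This revision is in $\Omega(z)$. It raises the second term of (2) by at least $\chi\operatorname{vol}_h(A')$. Since its gain is at most $\tau$, the pairs that it separates have total $F$-weight at least

$$\chi\operatorname{vol}_h(A')-\tau\ \ge\ \tfrac12\chi\operatorname{vol}_h(A'),\tag{7}$$

where we used $\operatorname{vol}_h(A')\ge\xi$.

Let $\mu$ be a $d^h$-weighted median of $a$ on $A$, and put

$$c_j:=a_j-\mu,\qquad Y:=\sum_{j\in A}d^h_jc_j^2 .$$

For $t>0$, each of the sets $\{j\in A:c_j>\sqrt t\}$ and $\{j\in A:c_j<-\sqrt t\}$ has at most half the volume of $A$. Apply (7) to these sets and integrate over $t$. This gives the first inequality in

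$$\tfrac12\chi Y\le\sum F_{jk}\big|c_j|c_j|-c_k|c_k|\big|\le\sum F_{jk}|a_j-a_k|\,(|c_j|+|c_k|)\le\Big(2Y\sum F_{jk}(a_j-a_k)^2\Big)^{1/2}.$$

The last inequality uses Cauchy–Schwarz and (5). Thus

$$\sum F_{jk}(a_j-a_k)^2\ge\frac{\chi^2}8Y\ge\frac{\chi^2}8\sum_{j\in A}d^h_j(a_j-\bar a^h_j)^2 .$$

The sets $I_h$ are disjoint. Summing over cells and levels and using (6) completes the proof. □

• **Proof of Step 5:** Put $B:=W+\kappa V$ and $J:=B-M=\kappa V-(M-W)$. By Steps 3 and 4, for every $a$,

$$aBa^\top\ge(\kappa-2)\|a\|^2\ge\|a\|^2,\qquad|aB|\ge Q^{-3}|a|,\qquad|aJ|\le(\kappa+2)Q\|a\|\le Q^2\|a\|.\tag{8}$$

Let $e_i:=\rho_{i-1}-\Delta_iB$, so that

$$\rho_i=\Delta_iJ+e_i.\tag{9}$$

We show by induction on $i\ge1$ that

$$|e_i|\le\xi,\qquad\|\Delta_i\|^2\le\theta^{i-1}Q^8+Q^{-18},\qquad|\rho_i|\le Q^7.\tag{10}$$

We have $|\rho_{i-1}|\le Q^7$, by the induction hypothesis or because $\rho_0=b$. By (8), the equation of $\Delta_i$ has a solution of norm at most $Q^{10}$. Step 2 then gives $|e_i|\le\xi$.

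For $i=1$, we have $\|\Delta_1\|^2\le(b-e_1)\cdot\Delta_1\le2Q^{7/2}\|\Delta_1\|$, so $\|\Delta_1\|\le Q^4$.

For $i\ge2$, put $a:=\Delta_{i-1}-\Delta_i$. By (9),

$$\Delta_iM=\rho_{i-1}-\rho_i=aJ+e_{i-1}-e_i .$$

Multiply by $\Delta_i^\top$ and apply Steps 4 and 3(ii):

$$\gamma\|\Delta_i\|^2\le\frac\kappa2\big(\|\Delta_{i-1}\|^2-\|\Delta_i\|^2-\|a\|^2\big)+2\|a\|\|\Delta_i\|+2\xi|\Delta_i| .$$

Since $\kappa\gamma=4$, we have $2\|a\|\|\Delta_i\|\le\frac\kappa2\|a\|^2+\frac\gamma2\|\Delta_i\|^2$. Also $|\Delta_i|\le Q^{11}$, by the range of the register. Hence

$$\|\Delta_i\|^2\le\theta\|\Delta_{i-1}\|^2+Q^{-19}.$$

Because $1-\theta\ge1/Q$, this gives the second bound in (10). In both cases the third bound follows from (8) and (9).

By the choice of $K$, we get $\|\Delta_K\|^2\le2Q^{-18}$. So $|\rho_K|\le2Q^{-7}$, and $|\rho_K|_1\le Q^{-4}$. □

• **Proof of Step 6:** For $\beta>0$, the matrix

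$$\beta(\beta I+L)^{-1}=\frac\beta{1+\beta}\sum_{i\ge0}\frac{P^i}{(1+\beta)^i}\tag{11}$$

is stochastic. So $y^*:=\alpha\nu(\alpha I+L)^{-1}$ is a probability vector. It satisfies $y^*(4\alpha I+L)=\alpha\nu+3\alpha y^*$, while in block $n$,

$$y_n(4\alpha I+L)=\alpha\nu+3\alpha y_{n-1}-\rho_K .$$

If $|y_{n-1}|_1\le3$, then $|b|\le10\alpha\le Q^2$. Step 5, together with (11) for $\beta=4\alpha\ge4/Q$, then gives

$$|y_n-y^*|_1\le\tfrac34|y_{n-1}-y^*|_1+\tfrac14Q^{-3}.$$

By induction, $|y_n-y^*|_1\le(3/4)^n+Q^{-3}$ and $|y_n|_1\le3$ for all $n$.

Thus $y:=y_{8\ell}$ satisfies $|y-y^*|_1\le2Q^{-3}$. It follows that $\sum_jy_j\le2$ and

$$|y(\alpha I+L)-\alpha\nu|_1\le2(\alpha+2)Q^{-3}\le\frac\alpha{2m}.$$

Hence $y(\alpha I+L)\ge\alpha\nu/2$, which gives $yP\le(1+\alpha)y$. By (11) it also gives

$$y_j\ge\frac{\alpha}{2m(1+\alpha)}\ge Q^{-2}.$$

So truncation leaves $y$ unchanged, and the output is $\alpha$-good.

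The first input $\nu$ is $Q$-good. By induction over the phases, the last output is $(1/Q)$-good. Normalizing it gives $x(z)P-x(z)\le x(z)/Q$. □

• **Proof of Step 7:** For every $P$,

$$\max_\omega G_\omega(P)/\tau\ \ge\ \big(x(z)P-x(z)\big)_k-1/Q .$$

Indeed, if $z$ fits $P$, the right side is at most $0$ by Step 6, and the null revision suffices. Otherwise the left side exceeds $1$. All the functions involved are affine in $P$. By the minimax theorem, the concave function

$$\pi\mapsto\min_{P\in\mathcal P}\Big[\frac1\tau\sum_\omega\pi(\omega)G_\omega(P)-\big(x(z)P-x(z)\big)_k\Big]$$

on $\Delta(\Omega(z))$ has maximum at least $-1/Q$. Any $\pi$ whose value is within $1/Q$ of the maximum satisfies (3).

It remains to compute such a $\pi$. For given $\pi$, the minimum is attained at some $P_\varphi$. Since the bracket is affine, each $\varphi(j)$ can be found separately, by trying the $m$ maps that agree with the identity outside $j$. Evaluating a score at $P_\varphi$ needs no $m\times m$ array: $F$ has only $m$ nonzero entries, membership in $E_h$ is read from the partitions, and multiplication by $V$ or $W$ uses only sums over cells.

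We thus obtain the supergradient $(G_\omega(P_\varphi)/\tau)_\omega$, whose entries are at most $2Q^{250}$ in size. Projected supergradient ascent with averaging reaches accuracy $1/Q$ in $Q^{O(1)}$ iterations, and tolerates rounding to $O(\ell)$ bits. It stores $O(m\ell^8)$ numbers. □

• **Proof of Step 8:** A revision $\omega$ of register $q$ leaves all earlier scores unchanged. It changes each later score by at most $2Q^{50}$, and the later weights sum to at most $2Q^{-260}w_q$. So it changes $\Psi$ by at least

$$w_q\big(G_\omega(P)-4Q^{-210}\big)\ \ge\ w_q\big(G_\omega(P)-\tau/Q\big).$$

Write $z=z_t$, $x=x(z)$, $p=p(z)$ and $v=v_t$. By (4), the probability that $k$ is played and $\omega$ is carried out equals $v(k)\,\pi^{z,k}(\omega)/(\tau w_{q(\omega)})$. By (3), the expected change in $\Psi$ is therefore at least

$$\sum_kv(k)\Big((xP-x)_k-\frac3Q\Big)\ \ge\ (xP-x)\cdot v-\frac{3m}Q .$$

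Replacing $x$ by $p$ changes $(xP-x)\cdot v$ by at most $2m/Q$. Finally, $5m/Q\le\varepsilon/2$. □

• **Proof of Step 9:** We have $|\Psi|\le D:=2Q^{50}w_1=2^{O(\ell^8)}$. Fix $\varphi$ and put

$$Y_t:=v_t(\varphi(s_t))-v_t(s_t)-\Psi(z_{t+1},P_\varphi)+\Psi(z_t,P_\varphi).$$

Then $|Y_t|\le3D$. By Step 8, the conditional mean of $Y_t$ given the past is at most $\varepsilon/2$. The cumulative regret for $\varphi$ is at most $\sum_{t\le T}Y_t+2D$.

Let $T\ge T_1:=Q^4D^2$, so that $2D\le\varepsilon T/4$. The Azuma–Hoeffding inequality and a union bound over $\varphi$ give

$$\mathbf P[R_T>\varepsilon]\le m^m\exp\Big(-\frac{\varepsilon^2T}{288D^2}\Big)\le m^me^{-Q^2T/T_1}\le e^{-T/T_1}.\qquad\square$$

Since $\ell=O(\lambda)$, Steps 1 and 9 give the memory and regret bounds of Theorem 1. The computational claim follows from Step 7, because (4) is the product of three probabilities: $U$, $1/(Qp_k(z))$, and a power of $1/2$ with exponent $O(\ell^8)$. This proves Theorem 1.

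• **Proof of Theorem 2:** Part (i) follows from Theorem 1 and the Borel–Cantelli lemma.

For (ii), run the rule with accuracy $2^{-n}$ during epoch $n=1,2,\dots$. By Theorem 1 there is $t_n$ with the following property: with probability at least $1-2^{-n}$, the cumulative regret over the first $t$ periods of epoch $n$ is at most $2^{-n}t+t_n$ for every $t$.

Let epoch $n$ last at least $nt_{n+1}$ periods, and at least until $\varepsilon(t)\le2^{-n-1}$. The second condition gives the memory bound. Almost surely, the regret bound holds in all but finitely many epochs. Cumulative regret is subadditive over intervals, and $t_{n+1}$ is at most $1/n$ times the length of epoch $n$. Hence $R_T\to0$. If this holds for every player, all limit points of $\psi_T$ are correlated equilibria. □

• **Proof of Theorem 3:** Restrict the environment to $v_t\in\{0,1\}^m$. Let $\Lambda^k_t(z)$ be the largest expected value of $\sum_{t'=t}^T(v_{t'}(k)-v_{t'}(s_{t'}))$ that it can achieve from state $z$ at date $t$. Then $\Lambda^k_{T+1}=0$, and for every $v$,

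$$\Lambda^k_t(z)\ge v(k)-p_t(z)\cdot v+\mathbf E\big[\Lambda^k_{t+1}(z_{t+1})\mid z_t=z,\ v_t=v\big].$$

For $\pi\in\Delta(S)$, put $H_t(\pi):=\min_z\sum_k\pi_k\Lambda^k_t(z)$. Take a minimizing state $z$, and let $v$ be the indicator of the coordinates in which $\pi$ exceeds $p_t(z)$. Averaging the last inequality over $k$ gives

$$H_t(\pi)\ge\tfrac12\min_z|\pi-p_t(z)|_1+H_{t+1}(\pi).$$

By hypothesis, $H_1(\pi)\le\varepsilon T$. Sum over $t$ and average over $\pi$ uniform on $\Delta(S)$. For some $t$, the mean of $\frac12\min_z|\pi-p_t(z)|_1$ is then at most $\varepsilon$.

By Markov's inequality, half of the simplex is covered by $n$ sets of the form $\{\pi:\frac12|\pi-p|_1\le2\varepsilon\}$. Each lies in a translate of $2\varepsilon(\Delta(S)-\Delta(S))$. Rogers and Shephard [1957] proved that the difference body $A-A$ of a $d$-dimensional convex body $A$ has at most $\binom{2d}d\le4^d$ times the volume of $A$. Hence $n(8\varepsilon)^{m-1}\ge1/2$. □

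• **Proof of Theorem 4:** Suppose that a rule guarantees $\varepsilon$, and put $x_z:=p(z)$. Fix $\varphi$ and restrict $v$ to $\{0,1\}^m$. The environment then faces a finite Markov decision problem with reward $(x_zP_\varphi-x_z)\cdot v$. By the guarantee, every invariant distribution on pairs $(z,v)$ has mean reward at most $\varepsilon$. Linear programming duality gives numbers $h_z(\varphi)$ such that, for all $z$ and $v$,

$$(x_zP_\varphi-x_z)\cdot v\le\varepsilon+\mathbf E[h_{z'}(\varphi)\mid z,v]-h_z(\varphi),\tag{12}$$

where $z'$ is the next state. Average (12) over $\varphi$ with weights $\pi$. If $z$ maximizes $\pi\cdot h_z$, we get $(x_zP_\pi-x_z)\cdot v\le\varepsilon$ for all $v\in\{0,1\}^m$. This is the menu property.

Conversely, take an $\varepsilon$-menu and $\varepsilon'>\varepsilon$. By compactness of $\Delta(\Phi)$, there is $\eta>0$ such that $|x_zP_\pi-x_z|_1\le2\varepsilon'$ whenever $\pi\cdot h_z$ is within $\eta$ of the maximum. Rescale the vectors $h_z$ so that $\eta=1$. Then, for all $z$, $\pi$ and $v\in[0,1]^m$,

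$$\max_{z'}\pi\cdot(h_{z'}-h_z)\ge(x_zP_\pi-x_z)\cdot v-\varepsilon' .$$

By the minimax theorem, there is a distribution of $z'$ for which (12) holds for all $\varphi$, with $\varepsilon'$ in place of $\varepsilon$. Use it as the transition law, and play $x_z$ in state $z$. The martingale argument of Step 9 shows that this rule guarantees $\varepsilon'$. □
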